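# Reducing T-step Reinforcement Learning to T/log T Rounds of Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reduction from reinforcement learning to classification can train many classifiers at once, but it must wait for them before it can use their predictions to label new examples. We determine how many such rounds are needed. With horizon $T$ and $K$ actions, the answer is $(1+o(1))\,T/\log_K T$, for every fixed accuracy.

Below this threshold, a reduction can lose almost the whole reward, even with complete trajectory trees and optimal classifiers. Above it, a new reduction finds a near-optimal policy in every MDP, using only offline traces of the uniformly random policy. Thus backward induction, which uses $T$ rounds, is wasteful by a logarithmic factor.

## 1 Introduction

How many times must a reduction wait for its classifiers?

Langford and Zadrozny [12] point out that the $T$ classification problems hidden in a reinforcement learning problem are circular, since the right label at one timestep depends on the classifiers at the others. Their reduction RLGen poses all $T$ problems at once, by labeling the best path in a sampled trajectory tree. Their reduction RLTrace poses them one after another. There are three reasons to ask what lies in between.

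1. Posing everything at once has a price. The guarantee for RLGen requires a small *error rate* on labels chosen in hindsight, which in a noisy MDP no classifier may achieve. We would prefer to require small *regret*, meaning an error rate close to the best possible.
2. Rounds are the part of training that more machines cannot shorten.
3. The optimal value is defined by $T$ alternations of maximum and expectation. Counting rounds tells us how much of this depth is essential.

Fix the number of actions $K\ge2$ and write

$$N_T=T/\log_K T.$$

We prove two matching bounds. The lower bound holds for trajectory trees, and the upper bound needs only traces. Table 1 summarizes them.

| Goal | Upper Bound | Lower Bound |
|---|---|---|
| Loss $0$ | $T$ (backward induction) | $T$ |
| Loss $\epsilon$, total reward in $[0,1]$ | $(1+o(1))N_T$ | $(1-o(1))N_T$ |
| Loss $\epsilon$, average reward as in [12] | $(1-\epsilon+o(1))N_T$ | $(1-\epsilon-o(1))N_T$ |

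Table 1. Rounds of classification needed, for fixed $\epsilon\in(0,1)$ and $T\to\infty$.

The upper bound is the main result. It counts rounds only, and we do not claim that the reduction is efficient in samples.

### 1.1 Past Work

Trajectory trees are due to [11]. PSDP [1] and the method of [4] train one timestep at a time, so a pass takes $T$ rounds. The regret bound of [14] concerns classification problems that themselves depend on the policy. A recent account of oracle complexity in low-rank MDPs [10] gives a backward solver with $T$ stages as the best known reduction from planning to supervised learning. We know of no earlier reduction, in the model below, that reaches constant accuracy in every MDP with $o(T)$ rounds.

The closest positive result is that of Chen and Goldberg [5]. For optimal stopping with payoffs in $[0,1]$, they obtain error $1/(k+1)$ from $k$ nested conditional expectations, at any horizon. Our bounds answer the corresponding question for general control.

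The closest negative results concern the Hoover–Keisler hierarchy [9, 3]. Two processes can agree on shallowly nested conditional expectations and still have different optimal stopping values. Our hard MDP borrows the basic device of those examples, which is to reveal the same coin early or late.

Lower bounds for rounds of *exploration*, such as [2], trade rounds against the number of trajectories. Our lower bound holds with unlimited data.

The upper bound runs a prediction algorithm at every state, as in [8]. It reweights actions multiplicatively, as in [7], and uses the familiar telescoping property of Bayesian mixtures [6]. The weights are volumes of Pitman–Stanley polytopes [15]. We have not found this use of the volumes, or Lemma 2, in earlier work.

## 2 Common Elements of Both Bounds

### 2.1 Definitions

An MDP has a finite state set and an action set $A$ with $|A|=K$. Each state belongs to one timestep $t\in\{0,\dots,T\}$ and is reachable from the initial distribution. Rewards satisfy $R(s)\ge0$, vanish at timestep $0$, and sum to at most $1$ along every trajectory. The *average-reward* case, used in [12], is $R(s)\le 1/T$.

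The expected total reward of a policy is $\eta(\pi)$, and its *loss* is $\eta(\pi^*)-\eta(\pi)$, where $\pi^*$ is optimal. We write

$$V^*(s)=R(s)+\max_aQ^*(s,a),\qquad Q^*(s,a)=E[V^*(s')\mid s,a],$$

with $Q^*=0$ at timestep $T$.

A *trajectory tree* starts from a random initial state. Each node of depth less than $T$ has one independently sampled child per action. A *uniform trace* is a trajectory of the uniformly random policy, or equivalently a random path of a tree.

A classification problem for timestep $t$ is a distribution over triples $(x,y,w)$. Here $x$ is a state of timestep $t$, $y\in\{0,1\}$ and $w\in[0,1]$. The *regret* of a classifier $c$ is $E[w\,I(c(x)\ne y)]$ minus the minimum of this quantity over all classifiers. Rejection sampling removes the weights at no cost in rounds [17].

An **$N$-round reduction** works as follows.

1. The *view* of a tree lists, at each node, the reward and the predictions of all classifiers learned for that timestep in earlier rounds.
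2. In each round, the reduction poses finitely many problems. Each is given by a timestep $t$ and a randomized rule that maps the view of a fresh tree to a node of depth $t$, a label $y$ and a weight $w$. The input $x$ is the state at that node. A learner returns one classifier per problem.
3. After $N$ rounds, the reduction outputs a policy that acts on the rewards and predictions along its trajectory.

A *trace reduction* uses only uniform traces. The essential restriction in both cases is that only the classifiers look inside states. Some such restriction is needed, since an algorithm that tabulates the MDP needs no classifier. RLGen is a one-round reduction in this sense. RLTrace, started from constant classifiers, is a reduction with many rounds.

All asymptotic notation below is uniform over MDPs.

### 2.2 From conditional expectations to classification

One round suffices to estimate a conditional expectation. This is the probing reduction of [13], and we need only a crude version.

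**Lemma 1.** *Let $Y$ be a function of a uniform trace with $|Y|\le W$, and let $f(s)$ be $E[Y\mid s_t=s]$ clipped to $[0,1]$. For $\tau\in\{1/d,2/d,\dots,1\}$, let $c_\tau$ have regret at most $\delta$ on the examples*

$$\big(s_t,\ I(Y>\tau),\ |Y-\tau|/(W+1)\big).$$

*Then $\hat f=\frac1d\sum_\tau c_\tau$ satisfies $E|\hat f(s_t)-f(s_t)|\le 3/d+d(W+1)\delta$.*

*Proof.* An optimal prediction at $s$ is $I(E[Y\mid s]>\tau)$, and the other prediction costs $|E[Y\mid s]-\tau|/(W+1)$ more. The optimal predictions average to within $1/d$ of $f(s)$. At most two thresholds are closer than $1/d$ to $E[Y\mid s]$. For each $\tau$, a wrong prediction at distance at least $1/d$ has probability at most $d(W+1)\delta$. ∎

## 3 RL with a Generative Model and Too Few Rounds

We build an MDP in which the prize for solving one maze is a map of the next.

Fix $p\in(0,1)$ and integers $m,L$ with $mL\le T$. Block $i\in\{1,\dots,m\}$ consists of the timesteps $(i-1)L,\dots,iL-1$. The $L$ actions taken in a block select one of $K^L$ exits, and the exit produces a bit. A block is played in one of two modes.

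- **With a map.** On entry, independent Bernoulli($p$) bits are drawn for all exits. The state displays the bits of the exits that can still be reached.
- **Without a map.** The state is blank, and a fresh Bernoulli($p$) bit is drawn on exit.

Block 1 is played with a map. Each later block is played with a map exactly when the previous bit was 1. From timestep $mL$ on, the state displays the last bit. If that bit is 1, a total prize $\omega$ is paid during those timesteps, and there are no other rewards. We can take $\omega=1$ in general, and $\omega=(T-mL+1)/T$ in the average-reward case.

### 3.1 Analysis

**Theorem 1.** *(One Block per Round) Let $m=N+1$. For every $N$-round reduction there is a learner, all of whose classifiers have regret zero, for which the resulting policy has loss at least*

$$\omega\,\big(1-p-(1-p)^{K^L}\big)^{N+1}.$$

Taking $L=1$ and $p=1/2$ shows that loss zero requires $T$ rounds.

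For the other lower bounds in Table 1, take $p=1/T$ and $L=\lceil\log_K(T\ln T)\rceil$. Let $N=\lfloor cN_T\rfloor$ with $0<c<1$. Then $mL=(c+o(1))T$, and the power in the theorem is at least $(1-2/T)^{m}=1-o(1)$. So the loss is at least $1-o(1)$ in general, and at least $1-c-o(1)$ with average rewards.

*Proof.* In a trajectory tree, call the bits produced on leaving block $i$ the *level-$i$ bits*. Given all bits of lower levels, the level-$i$ bits are independent Bernoulli($p$), whichever modes are in use. Hence all bits in the tree are independent. The states in block $i$ are functions of levels $i-1$ and $i$. The rewards, and the states after block $m$, are functions of level $m$.

We claim that in round $r$ the learner can answer every problem in blocks $1,\dots,m-r$ with a constant classifier. It answers the other problems with arbitrary optimal classifiers.

Suppose it has done so in earlier rounds. Then the view in round $r$ is a function of the levels above $m-r$. The states in blocks $1,\dots,m-r$ are functions of the remaining levels, so they are independent of the view. Moreover, all nodes of one depth have the same state distribution. Therefore $x$ is independent of $(y,w)$, whichever node the rule selects. Some constant classifier thus has regret zero, which proves the claim.

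After $N=m-1$ rounds, all classifiers for block 1 are constant. The policy's actions there are independent of the map, so its first bit is 1 with probability $p$. An optimal policy achieves $q=1-(1-p)^{K^L}$.

Let $d_i$ be the difference in optimal expected reward between obtaining bit 1 and bit 0 at the end of block $i$. Then $d_m=\omega$ and $d_{i-1}=(q-p)d_i$. The loss is at least $(q-p)d_1=\omega(q-p)^m$. ∎

## 4 RL with a Trace Model and Just Enough Rounds (RLMix)

By importance sampling, one round can evaluate an *affine* Bellman recursion through all $T$ timesteps. Each state must therefore commit to an affine substitute for $\max_a$, chosen from what it has seen in earlier rounds.

We measure progress by a concave function of the whole sequence of value estimates at a state. Concavity makes random transitions free. Choosing among actions costs about $\ln K$ per timestep, in total over all rounds. A round spent far from the optimal value accounts for about $\ln T$. This leaves room for about $T\ln K/\ln T$ such rounds.

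### 4.1 Volumes and mixtures

For positive $x_1,\dots,x_n$, define $F_0=1$ and

$$F_n(x)=\mathrm{vol}\{y:\ 0\le y_1\le\dots\le y_n,\ \ y_j\le x_j\text{ for all }j\}.$$

Our first lemma says that these volumes can be mixed without losing monotonicity.

**Lemma 2.** *(Mixing) Let $p$ be a distribution on $A$, and let $0<x_0^a\le x_1^a\le\cdots$ for each $a$. There is a unique sequence $0<X_1\le X_2\le\cdots$ with*

$$F_k(X)=\sum_a p(a)F_k(x^a)\quad\text{for all }k.$$

*The entry $X_k$ depends only on the entries $x_j^a$ with $j\le k$, and does so continuously. Put $p_k(a)=p(a)F_{k-1}(x^a)/F_{k-1}(X)$. Let $X_k^\circ$ be the value of $X_k$ when every $x_k^a$ is replaced by $x^a_{k-1}$. Then, with $X_0=0$,*

$$X_k=X_k^\circ+\sum_ap_k(a)(x_k^a-x_{k-1}^a),\qquad X_{k-1}\le X_k^\circ\le\sum_ap_k(a)x_{k-1}^a.\tag{1}$$

*Proof.* For a nondecreasing sequence $x$, define functions on $[0,\infty)$ by

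$$G_0=1,\qquad H_k(y)=\int_0^yG_{k-1},\qquad G_k(y)=H_k(\min\{y,x_k\}).$$

Thus $G_k(y)$ is the volume of the part of the polytope with $y_k\le y$. It increases strictly from $0$ to $F_k$ on $[0,x_k]$, and $G_k^{-1}$ denotes its inverse there. The function $H_k$ is convex and strictly increasing, with slope $F_{k-1}$ on $[x_{k-1},\infty)$. In particular,

$$F_k=H_k(x_{k-1})+F_{k-1}\,(x_k-x_{k-1}).\tag{2}$$

For $q\in[0,F_k]$, put $g_k(q)=G_{k-1}(G_k^{-1}(q))$ and $h_k(q)=H_{k+1}(G_k^{-1}(q))$. For $q>0$, the substitution $G_k(y)=\sigma q$ gives

$$h_k(q)=\int_0^1\frac{\sigma q^2}{g_k(\sigma q)}\,d\sigma.\tag{3}$$

Superscripts will indicate the sequence, and $\langle\cdot\rangle$ the average over $a\sim p$. We show by induction that $X_1\le\dots\le X_k$ exist and satisfy

$$g_k^X(\langle q_a\rangle)\ge\langle g_k^a(q_a)\rangle\quad\text{for all }q_a\in[0,F_k(x^a)].\tag{4}$$

For $k=1$, we have $X_1=\langle x_1^a\rangle$ and $g_1=1$. Assume (4) for $k$. By Cauchy–Schwarz, omitting terms with $q_a=0$,

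$$\langle q_a\rangle^2\le\Big\langle \frac{q_a^2}{g_k^a(\sigma q_a)}\Big\rangle\, g_k^X(\sigma\langle q_a\rangle).$$

Together with (3), this gives

$$h_k^X(\langle q_a\rangle)\le\langle h_k^a(q_a)\rangle.\tag{5}$$

Taking $q_a=F_k(x^a)$ in (5) yields

$$H^X_{k+1}(X_k)\le\langle H^a_{k+1}(x_k^a)\rangle\le\langle F_{k+1}(x^a)\rangle.$$

So the required $X_{k+1}$ exists, is unique, and is at least $X_k$.

To prove (4) for $k+1$, take $y_a\le x^a_{k+1}$ and define $y$ by $H^X_{k+1}(y)=\langle H^a_{k+1}(y_a)\rangle$. Put $q_a=G_k^a(y_a)$. We must show $G_k^X(y)\ge\langle q_a\rangle$. Since $y_a\ge (G_k^a)^{-1}(q_a)$, inequality (5) gives

$$H^X_{k+1}(y)\ge\langle h_k^a(q_a)\rangle\ge h_k^X(\langle q_a\rangle).$$

Hence $y\ge(G^X_k)^{-1}(\langle q_a\rangle)$, which completes the induction.

A second induction shows that $G_k^X\ge\langle G_k^a\rangle$ pointwise. Indeed, the statement for $k-1$ gives $H_k^X\ge\langle H_k^a\rangle$. This proves the statement for $k$ when $y\le X_k$, and beyond $X_k$ we have $G_k^X=\langle F_k(x^a)\rangle$. For $\bar x=\sum_ap_k(a)x_k^a$, convexity now gives

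$$H_k^X(\bar x)\ge\langle H_k^a(\bar x)\rangle\ge\big\langle F_k(x^a)+F_{k-1}(x^a)(\bar x-x_k^a)\big\rangle=H_k^X(X_k).$$

Therefore $X_{k-1}\le X_k\le\bar x$. Applying this with $x_k^a=x^a_{k-1}$ gives the inequalities in (1). The equality in (1) and the continuity follow from (2). ∎

The measure of progress is

$$\Phi_n(z)=\ln\big(n!\,F_n(e^{z_1},\dots,e^{z_n})\big),\qquad z\in\mathbb R^n.$$

**Lemma 3.** *(a) $\Phi_n$ is concave, continuously differentiable, and nondecreasing in each coordinate. Also $\Phi_n(0)=0$, and adding $c$ to every coordinate adds $nc$ to $\Phi_n$.*

*Now let $z_0\le z_1\le\cdots$, with all $z_j\le z_0+\beta$.*

*(b) $\sum_{j\le n}(z_j-z_{j-1})\,\partial_j\Phi_n(z)\le\ln n+\beta$.*

*(c) If $z_j-z_{j-1}\ge\zeta$ with $\zeta\in(0,1]$, then $\partial_j\Phi_n(z)\le4/\zeta$ for each $n\ge j$, and $\sum_{n\ge j}\partial_j\Phi_n(z)\le20e^\beta/\zeta^2$.*

*Proof.* Write $x_j=e^{z_j}$.

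(a) After a change of variables, $F_n$ is the integral over $y\in\mathbb R^n$ of

$$e^{y_1+\dots+y_n}\,I(y_1\le\dots\le y_n,\ y\le z).$$

This function is log-concave in $(y,z)$. Marginals of log-concave functions are log-concave [16], so $\Phi_n$ is concave.

Let $U(y)$ be the volume of $\{y\le y_{j+1}\le\dots\le y_n,\ y_l\le x_l\text{ for }l>j\}$, with $U=1$ if $j=n$. Then $F_n=\int_0^{x_j}G_{j-1}U$, so $\partial F_n/\partial x_j=G_{j-1}(x_j)U(x_j)$, which is continuous. The remaining claims are immediate.

(b) By concavity, the sum is at most $\Phi_n(z_1,\dots,z_n)-\Phi_n(z_0,\dots,z_{n-1})$. Clearly

$$F_n(x_1,\dots,x_n)\le x_nF_{n-1}(x_1,\dots,x_{n-1}).$$

Also, $n!F_n$ is the volume of the set of nonnegative vectors whose sorted entries obey the bounds. Adjoining one entry from $[0,x_0]$ shows that

$$n!\,F_n(x_0,\dots,x_{n-1})\ge x_0\,(n-1)!\,F_{n-1}(x_1,\dots,x_{n-1}).$$

The difference is thus at most $\ln(nx_n/x_0)$.

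(c) Let $d=x_j-x_{j-1}\ge\zeta x_j/2$. For $0\le y\le x_j$ we have

$$U(y)\ge\Big(1+\frac{x_j-y}{x_n}\Big)^{n-j}U(x_j).$$

This is trivial if $j=n$ or $x_j=x_n$. Otherwise, dilate all coordinates about $x_n$ by the factor $(x_n-y)/(x_n-x_j)$. This lowers them and preserves their order, so it maps the set defining $U(x_j)$ into the set defining $U(y)$.

The function $G_{j-1}$ is constant on $[x_{j-1},x_j]$. Bounding $F_n$ below by the integral over $[x_j-d/2,x_j]$, we get

$$\partial_j\Phi_n\le\frac{2x_j}{d}\Big(1+\frac d{2x_n}\Big)^{-(n-j)}\le\frac4\zeta\Big(1+\frac{\zeta e^{-\beta}}4\Big)^{-(n-j)}.$$

Summing the geometric series finishes the proof. ∎

### 4.2 The RLMix Algorithm

We first describe the algorithm with exact conditional expectations. It has $m$ phases, of $n_1,\dots,n_m$ rounds. Its other parameters are a speed limit $b\in(0,1/2]$ and scales $\lambda_{i,t}>0$ that are nondecreasing in both the phase $i$ and the timestep $t$.

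Within a phase, number the rounds $j=1,\dots,n$, and let index $0$ refer to the end of the previous phase. Round $j$ computes values $V_j(s)$ and

$$Q_j(s,a)=E[V_j(s')\mid s,a],$$

with $Q_j=0$ at timestep $T$. Each state keeps its own distribution $p$ on $A$.

Fix a state $s$ of timestep $t$ in phase $i$, and write $\lambda=\lambda_{i,t}$. Put $z_j^a=\lambda Q_j(s,a)$, and apply Lemma 2 to $x_j^a=e^{z_j^a}$. Define

$$M_j=\max_az^a_{j-1},\qquad \xi_j=X_j^\circ e^{-M_j},\qquad \mu_j(a)=p_j(a)\,x^a_{j-1}e^{-M_j},$$

$$C_j=R(s)+\frac{M_j-1+\xi_j}{\lambda},\qquad \theta_j=\min\Big\{1,\ \frac{\lambda\,(C_j-V_{j-1}(s))}{b}\Big\}.$$

All of these are known before round $j$. By (1), $\xi_j\le\sum_a\mu_j(a)\le1$. The update is

$$V_j(s)=V_{j-1}(s)+\theta_j\frac b\lambda+(1-\theta_j)\sum_a\mu_j(a)\big(Q_j(s,a)-Q_{j-1}(s,a)\big).\tag{6}$$

The middle term moves the estimate toward the target $C_j$. The last term passes on improvements made in the *same* round at later timesteps. The update is affine in $Q_j$, as required.

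**Algorithm RLMix**(phase lengths $n_i$, scales $\lambda_{i,t}$, speed limit $b$)

- Set $V=Q=0$, and make $p$ uniform at every state.
- For $i=1,\dots,m$:
  1. For $j=1,\dots,n_i$, evaluate the affine recursion (6) at all timesteps.
  2. Replace $p$ by $p_{n_i+1}$ at every state.

**Output:** the final $Q$.

### 4.3 Analysis

**Theorem 2.** *(Few Rounds Suffice) Fix $c>1$ and $\epsilon>0$. For every sufficiently large $T$, there are a trace reduction with at most $cN_T$ rounds and a number $\delta>0$ with the following property. In every MDP, if all classifiers have regret at most $\delta$, then the policy has loss at most $\epsilon$.*

Neither the reduction nor $\delta$ depends on the MDP or on its number of states.

The theorem also gives the last upper bound in Table 1. Apply it, with arbitrarily small loss, to the first $\lfloor c'T\rfloor$ timesteps, and act arbitrarily afterwards. With average rewards, the ignored timesteps are worth at most $1-c'+o(1)$.

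The proof uses three lemmas about the exact algorithm. In the notation of Section 4.2, put

$$u_j=\ln X_j,\qquad v_j=\lambda(V_j(s)-R(s)).$$

Call round $j$ *fast* at $s$ if $v_j-v_{j-1}\ge b^2$.

**Lemma 4.** *At every state and in every round:*

*(a) $0\le v_j-v_{j-1}\le b$.*

*(b) $V_j(s)\le R(s)+\max_aQ_j(s,a)$, and consequently $V_j\le V^*$.*

*(c) $u_j-v_j\le\lambda$. If the round is not fast, then $u_j-v_j\le4b(v_j-v_{j-1})$.*

*Proof.* We use induction on rounds, and backward induction on $t$ within a round. We carry the additional claim $C_j\ge V_{j-1}(s)$, which says that $\theta_j\ge0$. It holds in the very first round, where $C_1=R(s)$.

Let $\Delta^a=z^a_j-z^a_{j-1}$ and $D=\sum_a\mu_j(a)\Delta^a$. Part (a) at timestep $t+1$, together with $\lambda_{i,t}\le\lambda_{i,t+1}$, gives $\Delta^a\in[0,b]$. At timestep $T$ we have $\Delta^a=0$. Hence

$$v_j-v_{j-1}=\theta_jb+(1-\theta_j)D\in[0,b],$$

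which is (a). The definition of $\theta_j$ also gives $v_j\le M_j-1+\xi_j+D$.

By (1) and Jensen's inequality,

$$X_je^{-M_j}=\xi_j+\sum_a\mu_j(a)(e^{\Delta^a}-1)\ge\xi_j+e^D-1.\tag{7}$$

Put $d=M_{j+1}-M_j\ge0$. Since $X^\circ_{j+1}\ge X_j$,

$$d+\xi_{j+1}\ge d+e^{D-d}-e^{-d}(1-\xi_j)\ge\xi_j+D.$$

Thus $V_j(s)\le C_{j+1}$. Since $\xi_{j+1}\le1$, this also proves (b).

We must check the additional claim across the end of a phase. Put $d_a=\max_{a'}Q_n(s,a')-Q_n(s,a)$. By (1),

$$C_{n+1}\le R(s)+\max_aQ_n(s,a)-\sum_ap_{n+1}(a)\frac{1-e^{-\lambda d_a}}{\lambda}.$$

With $p_{n+1}$ held fixed, the right side is nondecreasing in $\lambda$. At $\lambda=\lambda_{i+1,t}$ it equals the first target of the next phase. So the claim persists.

For (c), equation (1) gives $u_j\le\max_az_j^a$, so $u_j-v_j\le\lambda(V^*(s)-V_j(s))\le\lambda$. If the round is not fast, then $\theta_j<b$, and therefore

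$$v_j=M_j-1+\xi_j+(1-\theta_j)D.$$

Use $\ln y\le y-1$, the equality in (7), and $e^\Delta-1\le(1+b)\Delta$ for $\Delta\in[0,b]$. These give

$$u_j\le M_j-1+\xi_j+(1+b)D.$$

Hence $u_j-v_j\le2bD\le4b(v_j-v_{j-1})$. ∎

Let a superscript $(i)$ denote the vector of values in rounds $1,\dots,n_i$ of phase $i$. Define the cost of the fast rounds by

$$B_i(s)=\lambda_{i,t}\sum_{j\text{ fast}}\partial_j\Phi_{n_i}(v^{(i)})\ \ge 0.$$

**Lemma 5.** *(Cost of One Decision) For every state $s$, action $a$ and $k\le m$,*

$$\sum_{i\le k}\Big(\Phi_{n_i}(z^{a,(i)})-\Phi_{n_i}(v^{(i)})\Big)\le\ln K+\sum_{i\le k}\Big(4b(\ln n_i+\lambda_{i,t})+B_i(s)\Big).$$

*At timestep $T$, the term $\ln K$ can be omitted.*

*Proof.* Phase $i$ multiplies $p(a)$ by $\exp\big(\Phi_{n_i}(z^{a,(i)})-\Phi_{n_i}(u^{(i)})\big)$. Since $p(a)$ starts at $1/K$ and never exceeds 1, these exponents sum to at most $\ln K$. At timestep $T$ they are zero. By concavity,

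$$\Phi_{n_i}(u^{(i)})-\Phi_{n_i}(v^{(i)})\le\sum_j(u_j-v_j)\,\partial_j\Phi_{n_i}(v^{(i)}).$$

By Lemma 4(c), the fast rounds contribute at most $B_i(s)$. By Lemmas 4(c) and 3(b), the others contribute at most $4b(\ln n_i+\lambda_{i,t})$. ∎

Lemma 3(c) shows that a fast round is expensive only near the end of a phase. We therefore choose the phase lengths at random in the analysis.

**Lemma 6.** *Fix $c>1$ and $\epsilon>0$. For large $T$, there are parameters $b,\lambda_{i,t}$ and a finite set of length vectors $(n_1,\dots,n_m)$, each of sum at most $cN_T$, with the following property. For every MDP and initial state $s$, some vector in the set makes RLMix end with $V(s)\ge V^*(s)-\epsilon$.*

*Proof.* **Parameters.** Choose $\gamma\in(0,1)$ so small that

$$c_\gamma=\frac{\gamma(1+\gamma)}{(1-\gamma)\ln(1+\gamma)}<c.$$

Choose a positive integer $m_0$ with $(1+\gamma)^{1-m_0}\le\epsilon$. Then choose a positive integer $J$ with $(1+m_0/J)c_\gamma<c$, and let $m=J+m_0$. None of these depends on $T$. Set

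$$\beta_0=(1-\gamma)\ln T,\quad \beta=(1+\gamma)\beta_0,\quad \alpha=(1+\gamma)^{-J/T},\quad \kappa=\frac1{1-\alpha},$$

$$\lambda_{i,t}=\beta_0(1+\gamma)^{i-1}\alpha^{T-t},\qquad b=\frac1{\ln^2T},\qquad \bar n=\Big\lceil\frac{\gamma\kappa\ln K}{\beta_0}\Big\rceil.$$

Let the $n_i$ be independent and uniform on the integers in $[\bar n,(1+\gamma)\bar n]$. Since $\kappa=(1+o(1))T/(J\ln(1+\gamma))$, the number of rounds is at most

$$m(1+\gamma)\bar n=(1+o(1))\frac mJc_\gamma N_T<cN_T.$$

All scales are $O(\ln T)$, so the terms $4b(\ln n_i+\lambda_{i,t})$ in Lemma 5 are $o(1)$.

**Summing over timesteps.** For a state $s$ of timestep $t$, let $e_k(s)\in[0,1]$ be $V^*(s)-V(s)$ after $k$ phases. Let

$$\mathcal L_k(s)=-\sum_{i\le k}\Phi_{n_i}\big(\lambda_{i,t}(V^{(i)}(s)-V^*(s))\big).$$

Suppose $t<T$, let $a^*=\pi^*(s)$, and draw $s'$ from $P(\cdot\mid s,a^*)$. Then

$$\lambda_{i,t}\big(Q^{(i)}(s,a^*)-Q^*(s,a^*)\big)=\alpha\,E\big[\lambda_{i,t+1}(V^{(i)}(s')-V^*(s'))\big].$$

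Concavity and $\Phi_n(0)=0$ give $\Phi_n(\alpha Ez)\ge\alpha E\Phi_n(z)$. Apply Lemma 5 with $a=a^*$, and subtract $\lambda_{i,t}Q^*(s,a^*)=\lambda_{i,t}(V^*(s)-R(s))$ from both arguments of $\Phi_{n_i}$. This gives

$$\mathcal L_k(s)\le\alpha E\mathcal L_k(s')+\ln K+o(1)+\sum_{i\le k}B_i(s).$$

At timestep $T$, the same bound holds without the first two terms.

For fixed phase lengths, let $Z_k(s)$ be the expected total of $\sum_{i\le k}B_i$ along the trajectory of $\pi^*$ from $s$. Unrolling the recursion,

$$\mathcal L_k(s)\le\kappa(1-\alpha^{T-t})\ln K+o(T)+Z_k(s).$$

On the other hand, the estimates never decrease. So Lemma 3(a) gives

$$\mathcal L_k(s)\ge e_k(s)\sum_{i\le k}n_i\lambda_{i,t}\ge e_k(s)\,\frac{\bar n}{\gamma}\,\big(\lambda_{k+1,t}-\beta_0\alpha^{T-t}\big).$$

Combining the two bounds,

$$\lambda_{k+1,t}\,e_k(s)\le\beta_0\Big(1+\frac{o(T)+Z_k(s)}{\kappa\ln K}\Big).\tag{8}$$

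**Bounding the fast rounds.** From here on, probabilities and expectations refer to the phase lengths, and $\tilde O$ hides fixed powers of $\ln T$. Let

$$q_k=\max_s\Pr[\lambda_{k+1,t}\,e_k(s)>\beta].$$

Then $q_0=0$. Condition on $n_1,\dots,n_{i-1}$, fix $s$, and write $\lambda=\lambda_{i,t}$. The sequence $v_0,v_1,\dots$ of phase $i$ does not depend on where that phase stops. It has at most $\lambda/b^2$ fast rounds. Lemma 3(c) with $\zeta=b^2$ therefore always gives $B_i(s)\le4\lambda^2/b^4=\tilde O(1)$.

If $\lambda e_{i-1}(s)\le\beta$, then the sequence rises by at most $\beta$. The length $n_i$ is uniform on at least $\gamma\bar n$ values. By the second part of Lemma 3(c), the conditional mean of $B_i(s)$ is then at most

$$\lambda\cdot\frac{\lambda}{b^2}\cdot\frac{20e^\beta}{b^4\,\gamma\bar n}=\tilde O(T^{-\gamma^2}),$$

because $e^\beta=T^{1-\gamma^2}$ and $\bar n=\Theta(T/\ln T)$. Hence $E B_i(s)=\tilde O(T^{-\gamma^2}+q_{i-1})$ at every state.

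The trajectory of $\pi^*$ does not depend on the phase lengths, so

$$EZ_k(s)\le(T+1)\sum_{i\le k}\max_{s'}EB_i(s').$$

By (8), for large $T$ the event defining $q_k$ implies $Z_k(s)\ge\frac12\gamma\kappa\ln K=\Omega(T)$. Markov's inequality gives

$$q_k=\tilde O\big(T^{-\gamma^2}+\max_{i<k}q_i\big).$$

Since $m$ is constant, $q_m=\tilde O(T^{-\gamma^2})$, which is less than 1 for large $T$. So for each initial state, some choice of lengths gives

$$e_m(s)\le\beta/\lambda_{m+1,0}=(1+\gamma)^{1-m_0}\le\epsilon.\qquad∎$$

*Proof of Theorem 2.* Apply Lemma 6 with $\epsilon/2$, and run RLMix with all its length vectors in parallel.

**One round of RLMix is one round of classification.** Write (6) as

$$V_j(s)=f(s)+\sum_a\nu(s,a)Q_j(s,a).$$

The coefficients $f(s)$ and $\nu(s,a)$ are fixed functions of $R(s)$ and of the values $Q(s,\cdot)$ from earlier rounds. Unrolling along a uniform trace gives $Q_j(s,a)=E[Y\mid s_t=s]$, where

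$$Y=K\,I(a_t=a)\sum_{k=t+1}^Tf(s_k)\prod_{l=t+1}^{k-1}K\nu(s_l,a_l).$$

The reduction substitutes its earlier estimates into this formula, obtaining a quantity $\hat Y$ that depends only on the view and the actions of the trace. It first takes running maxima of the estimates over rounds, so that Lemma 2 applies. This step leaves the exact values unchanged. It then applies Lemma 1 to $\hat Y$ with $d=\lceil\delta^{-1/2}\rceil$, for all $t<T$ and all $a$ at once. This defines estimates $\hat Q_j(s,a)\in[0,1]$.

**The errors vanish with $\delta$.** Fix $T$. By Lemma 2, $\hat Y$ is a continuous function of finitely many rewards and estimates, all in $[0,1]$. This function does not depend on the MDP or on $\delta$. By compactness, it is bounded and uniformly continuous.

Suppose the mean absolute errors of the earlier estimates, under uniform traces, tend to zero as $\delta\to0$. Then so does $E|\hat Y-Y|$. By Lemma 1, so does the mean absolute error of $\hat Q_j$. By induction, this holds in every round, uniformly over MDPs.

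**The policy.** Let $\bar Q$ be the pointwise maximum of the exact final outputs of the parallel runs. Let $\hat Q$ be the corresponding maximum of the estimates, and output $\pi(s)\in\arg\max_a\hat Q(s,a)$.

Put $\bar V(s)=R(s)+\max_a\bar Q(s,a)$. Lemma 4(b) gives $\bar Q(s,a)\le E[\bar V(s')\mid s,a]$. Together with Lemma 6, it also gives $\bar V\ge V^*-\epsilon/2$ at every initial state. Writing $\mathrm{err}(s)=\max_a|\hat Q(s,a)-\bar Q(s,a)|$, we have for $t<T$

$$\bar V(s)\le R(s)+E[\bar V(s')\mid s,\pi(s)]+2\,\mathrm{err}(s).$$

Sum this along a trajectory of $\pi$. Every state is at most $K^T$ times as likely under $\pi$ as under the uniform policy. The loss is therefore at most

$$\frac\epsilon2+2K^T\sum_{t<T}E_{\rm uniform}\,\mathrm{err}(s_t).$$

For sufficiently small $\delta$, this is at most $\epsilon$. ∎

## 5 Discussion

### 5.1 Generalizations and Limitations

**Regression.** Both bounds hold if a round returns exact conditional expectations given the state. The constant classifiers in Theorem 1 become constant regression functions, and RLMix runs as stated in Section 4.2. So $(1+o(1))N_T$ is also the depth of nested conditional expectations that general $T$-step control requires in this model.

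**Sample complexity.** The importance weights in Theorem 2 can be exponential in $T$, and our compactness argument gives no useful value of $\delta$. Some exponential cost is unavoidable, since a single unknown action sequence may carry all the reward.

**Other access to states.** Theorem 1 does not cover algorithms that inspect states themselves, or that give the learner several states as one input.

### 5.2 Implications

1. The circularity discussed in [12] cannot be removed by a better choice of labels and weights for trajectory trees. Under a regret assumption, every one-round reduction can lose almost the whole reward.
2. Trajectory trees give no leading-order saving in rounds. Offline traces of one fixed policy already attain the threshold.
3. Exact and approximate planning have different depths. Loss zero takes $T$ rounds. With total reward in $[0,1]$, losses $0.99$ and $0.01$ both take $(1+o(1))T/\log_KT$.

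Section 5.2 of [12] also considers trees that sample each action $k$ times. With $k=2$, a tree can already distinguish a bit drawn early from a bit drawn late, so the proof of Theorem 1 no longer applies. How many rounds are needed then?

## References

1. J. Andrew Bagnell, Sham Kakade, Andrew Ng and Jeff Schneider, "Policy Search by Dynamic Programming", NIPS 2003.
2. Idan Barnea, Orin Levy and Yishay Mansour, "The Horizon Threshold in Cooperative Multi-Agent Reward-Free Exploration", arXiv:2602.01453, 2026.
3. Daniel Bartl, Mathias Beiglböck and Gudmund Pammer, "The Wasserstein Space of Stochastic Processes", arXiv:2104.14245, 2021.
4. Doron Blatt and Alfred Hero, "From Weighted Classification to Policy Search", NIPS 2005.
5. Yilun Chen and David Goldberg, "Beating the Curse of Dimensionality in Options Pricing and Optimal Stopping", arXiv:1807.02227, 2018.
6. Thomas Cover, "Universal Portfolios", Mathematical Finance, 1991.
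7. Peter Dayan and Geoffrey Hinton, "Using Expectation-Maximization for Reinforcement Learning", Neural Computation, 1997.
8. Eyal Even-Dar, Sham Kakade and Yishay Mansour, "Online Markov Decision Processes", Mathematics of Operations Research, 2009.
9. Douglas Hoover and H. Jerome Keisler, "Adapted Probability Distributions", Transactions of the AMS, 1984.
10. Ruiquan Huang, Donghao Li, Yingbin Liang and Jing Yang, "Breaking the Computational Barrier: Provably Efficient Actor-Critic for Low-Rank MDPs", arXiv:2605.01242, 2026.
11. Michael Kearns, Yishay Mansour and Andrew Ng, "Approximate Planning in Large POMDPs via Reusable Trajectories", NIPS 1999.
12. John Langford and Bianca Zadrozny, "Reducing T-step Reinforcement Learning to Classification", manuscript.
13. John Langford and Bianca Zadrozny, "Estimating Class Membership Probabilities using Classifier Learners", AISTATS 2005.
14. John Langford and Bianca Zadrozny, "Relating Reinforcement Learning Performance to Classification Performance", ICML 2005.
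15. Jim Pitman and Richard Stanley, "A Polytope Related to Empirical Distributions, Plane Trees, Parking Functions, and the Associahedron", Discrete and Computational Geometry, 2002.
16. András Prékopa, "On Logarithmic Concave Measures and Functions", Acta Scientiarum Mathematicarum, 1973.
17. Bianca Zadrozny, John Langford and Naoki Abe, "Cost-Sensitive Learning by Cost-Proportionate Example Weighting", ICDM 2003.
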